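# The Price of a Common Truncation in Partially Functional Least Squares with Many Correlated Curves

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Regression on several curves is often carried out by keeping the same number of estimated principal components of each. We show that, for correlated curves, this can cost a power of the number $g$ of relevant curves as $g\to\infty$ with $g=o(n)$. The model is Gaussian, the curves are fully observed, and the joint correlation operator of the predictors is bounded below. Eigenvalues have order $k^{-a}$ and slope coefficients are $O(k^{-b})$, where $2b>a+1>2$. Put $\nu=a+2b$. In an exchangeable example, least squares with the best common truncation has prediction error at least of order $\min(1,r_n)$, where
$$r_n=gn^{-1}\{(gn)^{1/\nu}+g^{1/(2a)}\}.$$
The second term comes from estimating the eigenfunctions and can by itself destroy consistency. No nonrandom choice of unequal truncations improves the worst case. Up to the usual cost of scalar covariates and selection, and whenever the rates tend to zero, a common truncation attains $r_n$, whereas truncations drawn at random attain the minimax rate $gn^{1/\nu-1}$. For $b>a/2+1$ and diverging truncations with $o(n)$ scores in total, the two methods also separate in root-$n$ estimation of one scalar coefficient.

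*Some key words:* Correlated predictors, Functional data, Lower bound, Minimax rate, Principal components, Random truncation

## 1. INTRODUCTION

Principal component truncation is rate optimal for regression on one curve; see Cai & Hall (2006) and Hall & Horowitz (2007). Under an effective rank condition, Hucker & Wahl (2022) obtained prediction bounds with estimated components that are comparable to those with the true ones. Kong et al. (2016) treated a fixed number of curves together with ultra-high dimensional scalar covariates. Their penalized fit and their theory give all curves one truncation. They left open the case of a diverging number of curves, anticipating that the errors in the estimated components would then grow to a higher order.

Several results for many curves have appeared since. Fang et al. (2022) gave upper bounds for a principal component method in high-dimensional partially functional regression. Guo et al. (2023) found the minimax prediction rate for a diverging number of active curves. Their slopes lie in known reproducing kernel Hilbert spaces, and their Condition C.5 bounds the joint correlation operator from above. This excludes curves that all share a component, such as temperature records from many stations in one region. Lv et al. (2021) obtained minimax rates for one curve and many scalar covariates. We know of no result that determines what truncation can achieve with many strongly correlated curves.

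In this work we determine the worst-case rate of least squares with a common truncation. It is slower than the minimax rate by a factor of at least $g^{1/\nu}$, even in an example where all curves have the same distribution and the same slope. The truncation errors of different curves point in the same direction, and so do the errors in their estimated eigenfunctions. The growth anticipated by Kong et al. (2016) therefore occurs. Its effect on the prediction rate disappears if the truncations are drawn at random, without looking at the data.

## 2. TRUNCATED PARTIALLY FUNCTIONAL LINEAR REGRESSION

### 2·1. *Least squares via principal components*

We observe $n$ independent copies $(y_i,x_{i1},\ldots,x_{id},z_i)$ from
$$Y=\sum_{j=1}^d\langle X_j,\beta_j\rangle+Z^{\mathrm T}\gamma+\epsilon. \tag{1}$$
The curves $X_j\in L^2[0,1]$ and the vector $Z\in\mathbb R^p$ are jointly Gaussian with mean zero, and $\epsilon\sim N(0,1)$ is independent of them. The covariance operator $K_j$ of $X_j$ has nonincreasing eigenvalues $w_{jk}$ and a complete orthonormal eigenbasis $\phi_{jk}$. Those of $\hat K_j=n^{-1}\sum_i x_{ij}\otimes x_{ij}$ are $\hat w_{jk}$ and $\hat\phi_{jk}$. We write $\|h\|_A^2=\langle h,Ah\rangle$, and $|\cdot|$ for the Euclidean norm.

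For $\delta=(\delta_0,\delta_1,\ldots,\delta_d)$, with $\delta_0\in\mathbb R^p$ and $\delta_j\in L^2[0,1]$, define
$$\mathcal R(\delta)=E\Big(Z^{\mathrm T}\delta_0+\sum_{j}\langle X_j,\delta_j\rangle\Big)^2,\qquad \mathcal E(\delta)=|\delta_0|^2+\sum_j\|\delta_j\|_{K_j}^2.$$
An estimator has error $\hat\delta=(\hat\gamma-\gamma,\hat\beta_1-\beta_1,\ldots,\hat\beta_d-\beta_d)$. Its prediction error is $\mathcal R(\hat\delta)$. Its estimation error $\mathcal E(\hat\delta)$ is a basis-free analogue of the squared norm in Theorem 1 of Kong et al. (2016).

Given truncations $s_1,\ldots,s_d$, the *least squares fit* regresses $y_i$ on $z_i$ and the scores $\langle x_{ij},\hat\phi_{jk}\rangle$, $k\le s_j$. The score coefficients $\hat b_{jk}$ give $\hat\beta_j=\sum_{k\le s_j}\hat b_{jk}\hat\phi_{jk}$. Rank-deficient fits are excluded by assigning them infinite error. The truncation is *common* if all $s_j$ are equal. A local minimizer of the penalized criterion of Kong et al. (2016) is a least squares fit on its support, with a common truncation, whenever its nonzero groups lie where the penalty is flat.

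When the relevant predictors are unknown, we use the *subset fit with budget* $N_0$. It minimizes the same residual sum of squares over all submodels $(D,S)$ with at most $g$ curves, at most $q$ scalar covariates, and $\sum_{j\in D}s_j\le N_0$.

### 2·2. *Curves with a shared component*

Take $d=g$, $p=q$, and any orthonormal basis $\phi_k$. Let $K=\sum_k k^{-a}\phi_k\otimes\phi_k$. Let $V_0,\ldots,V_g\sim N(0,K)$ and $e_1,\ldots,e_q\sim N(0,1)$ be independent. For $J\subset\{1,\ldots,g\}$, the law $P_J$ is defined by
$$X_j=\begin{cases}2^{-1/2}(V_0+V_j),&j\in J,\\ V_j,&j\notin J,\end{cases}\qquad Z_l=2^{-1/2}\big(l^{a/2}\langle V_0,\phi_l\rangle+e_l\big), \tag{2}$$
with $\gamma_l=1$ and $\beta_j=\beta=\sum_k k^{-b}\phi_k$ for all $l$ and $j$. The *exchangeable example* has $J=\{1,\ldots,g\}$.

Every curve has covariance $K$ and satisfies the decay conditions (A1) and (A2) of Kong et al. (2016). Also $Z\sim N(0,I_q)$, and
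$$\mathcal R(\delta)\ge\tfrac12\mathcal E(\delta)+\tfrac12\Big\|K^{1/2}\sum_{j\in J}\delta_j+\sum_l\delta_{0l}\phi_l\Big\|^2.$$
It follows that
$$\mathcal E(\delta)\le2\mathcal R(\delta),\qquad \Big\|\sum_{j\in J}\delta_j\Big\|_K^2\le4\mathcal R(\delta). \tag{3}$$

### 2·3. *Random truncation*

Let $U_1,\ldots,U_d$ be independent uniform variables on $(0,1)$, independent of the data. For an integer $m\ge1$, set
$$s_j=\lfloor mU_j^{-1/a}\rfloor. \tag{4}$$
Component $k$ is kept with probability $\pi_k=\min\{1,(m/k)^a\}$. The mean truncation is of order $m$, but a few curves receive many more components. Their extra scores stand in for whatever the discarded parts of the curves have in common.

The analysis borrows two ideas: the unbiased random truncation of a series (McLeish, 2011; Rhee & Glynn, 2015), and Maurey's sampling argument (Pisier, 1981). Their reweighting enters only the proof, and the estimator remains least squares.

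## 3. ASYMPTOTIC PROPERTIES

Fix $a>1$, $b>(a+1)/2$ and $L\ge2$, and put $\nu=a+2b$. The integers $1\le g\le d$ and $1\le q\le p$ depend on $n$. Throughout, $g\to\infty$ and $g=o(n)$. For the marginal distributions we assume

(C1) $L^{-1}k^{-a}\le w_{jk}\le Lk^{-a}$ and $\mathrm{var}(Z_l)=1$ for all $j,k,l$.

No eigenvalue spacing is required. For the coefficients we assume

(C2) $|\langle\beta_j,\phi_{jk}\rangle|\le Lk^{-b}$, at most $g$ of the $\beta_j$ are nonzero, and at most $q$ of the $\gamma_l$ are nonzero.

The joint correlation operator is bounded below, but need not be bounded above:

(C3) $\mathcal E(\delta)\le L\mathcal R(\delta)$ for all $\delta$.

Let $\mathcal P_n$ be the class of laws (1) satisfying (C1)–(C3). When $d=g$ and $p=q$, it contains every $P_J$, by (3). Define
$$r_n=\frac gn\{(gn)^{1/\nu}+g^{1/(2a)}\},\qquad r_n^*=\frac gn\,n^{1/\nu},\qquad \ell_n=\frac{g\log(ed/g)+q\log(ep/q)}n,$$
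and
$$\Delta(s)=s^{1-\nu}+s^{1-2a}/n.$$
We write $\xi_n\gtrsim_p c_n$ if $c_n/\xi_n=O_p(1)$. Upper bounds hold along every sequence of laws in $\mathcal P_n$.

Theorem 1 is the main lower bound. Let $\hat\delta_s$ be the error of the least squares fit with common truncation $s$.

**THEOREM 1.** *Let $d=g$ and $p=q\le n$.*

*(a) In the exchangeable example, $\min_s\mathcal R(\hat\delta_s)\gtrsim_p\min(1,r_n)$.*

*(b) If also $q\ge C_0nr_n/g$, for a sufficiently large constant $C_0$, then $\min_s\mathcal E(\hat\delta_s)\gtrsim_p\min(1,r_n)$ in the same example.*

*(c) For any nonrandom sequence of truncation vectors $(s_1,\ldots,s_g)$, there are sets $J=J_n$ such that the least squares fit satisfies $\mathcal R(\hat\delta)\gtrsim_p\min(1,r_n)$ under $P_J$.*

The minimum over $s$ is taken after the data are seen, so (a) and (b) cover every rule for tuning a common truncation. Theorem 2 shows that the bound is sharp and that random truncation escapes it.

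**THEOREM 2.** *Suppose that $\ell_n\to0$.*

*(a) If $r_n\to0$, the subset fit with common truncation $s=\lceil nr_n/g\rceil$ and budget $gs$ satisfies $\mathcal R(\hat\delta)=O_p(r_n+\ell_n)$.*

*(b) Let $s=\lceil(gn)^{1/\nu}\rceil$ and suppose that $gs=o(n)$. If the true eigenfunctions replace the estimated ones, the subset fit with common truncation $s$ and budget $gs$ satisfies $\mathcal R(\hat\delta)=O_p(gs/n+\ell_n)$.*

*(c) If $r_n^*\to0$, the subset fit with estimated eigenfunctions, truncations (4), $m=\lceil n^{1/\nu}\rceil$ and budget $2agm/(a-1)$ satisfies $\mathcal R(\hat\delta)=O_p(r_n^*+\ell_n)$.*

*(d) There is $c>0$ such that, for large $n$, every estimator, randomized or not, has $\mathrm{pr}\{\mathcal R(\hat\delta)\ge c(r_n^*+\ell_n)\}\ge1/7$ under some law in $\mathcal P_n$.*

By (C3), the upper bounds also hold for $\mathcal E$. Part (d) is a routine bound of the kind given by Raskutti et al. (2012) and Guo et al. (2023), included to certify (c). When $d=g$ and $p=q$, the estimator in (c) is, with probability tending to one, a single least squares fit.

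The proofs explain the two rates. Truncating one curve at $s$ leaves a squared error of order at most $\Delta(s)$. The second term of $\Delta(s)$ is due to estimating the eigenfunctions; at $s=n$ it equals the noiseless saturation level $n^{-2a}$ studied by Velikanov et al. (2024). For one curve this term is dominated by the variance $s/n$. For $g$ curves with a shared component, a common truncation has error $gs/n+g^2\Delta(s)$, and the term can dominate. Random truncation has error $gm/n+g\Delta(m)$.

Table 1 records the consequences. Its last column uses the decay exponents of the simulations in Kong et al. (2016). For $4/5\le\theta<9/11$, a common truncation is consistent with the true eigenfunctions and inconsistent with the estimated ones.

| Method | Prediction is uniformly consistent | Threshold for $a=2$, $b=4$ |
|---|---|---|
| Common, estimated eigenfunctions | if and only if $\theta<\min\{\frac{\nu-1}{\nu+1},\frac{2a}{2a+1}\}$ | $4/5$ |
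| Common, true eigenfunctions | if $\theta<\frac{\nu-1}{\nu+1}$ | $9/11$ |
| Random, estimated eigenfunctions | if and only if $\theta<1-\frac1\nu$ | $9/10$ |

Table 1. *Consistency over $\mathcal P_n$ with the best tuning, when $d=g=\lceil n^\theta\rceil$, $0<\theta<1$ and $p=q=1$.*

Theorem 2 of Kong et al. (2016) contains a bounded inflation of the variance of $\hat\gamma$, attributed to the estimated scores. Our last result shows that with many curves this effect can destroy the root-$n$ rate, however large $b$ is. Let $H$ be the projection in $\mathbb R^n$ onto the retained score columns.

**THEOREM 3.** *Let $d=g$ and $p=q=1$, and write $z=(z_1,\ldots,z_n)^{\mathrm T}$.*

*(a) Let $s\to\infty$ be a nonrandom common truncation with $gs=o(n)$ and $g/s^a\to\infty$. Along some sequence of laws in $\mathcal P_n$, the least squares fit satisfies $n^{1/2}|\hat\gamma-\gamma|\gtrsim_p g/s^a$.*

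*(b) Use the truncations (4), with $gm=o(n)$ and $ng\Delta(m)\to0$. Then the least squares fit satisfies $\hat\gamma-\gamma=O_p(n^{-1/2})$, and $|(I-H)z|(\hat\gamma-\gamma)\to N(0,1)$ in distribution.*

Let $g=\lceil n^\theta\rceil$. If $\theta\ge a/(a+1)$, part (a) applies to every nonrandom diverging $s$ with $gs=o(n)$. An $m$ satisfying (b) exists if $\theta<\min\{1-2/\nu,\,1-1/(2a)\}$. These ranges overlap whenever $b>a/2+1$. For $a=2$ and $b=4$, the overlap is $2/3\le\theta<3/4$.

## 4. POTENTIAL EXTENSIONS

The lower bounds concern least squares. They do not cover ridge-type shrinkage, or unequal truncations chosen from the data, as in the refitting step of Kong et al. (2016). That step searches a set whose size is exponential in $g$, whereas (4) has one tuning parameter once $a$ is given. Our tuning uses $a$, $b$, $g$ and $q$, and the subset fit is combinatorial when the support is unknown. An adaptive and computationally efficient version remains to be developed.

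The example uses strong dependence, and its response has variance of order at least $g^2$. Some such dependence is needed for the errors to accumulate. If $\mathcal R\le C\mathcal E$, Lemma 1 below bounds the population approximation error of a common truncation by $O_p\{g\Delta(s)\}$. We have not treated discretely observed curves, and we do not claim that the thresholds following Theorem 3 are sharp.

## APPENDIX: PROOFS

### A·1. *Preliminaries*

Constants $c,C>0$ depend only on $a,b,L$. Let $\mathcal R_n$ be the sample version of $\mathcal R$. Let $\hat P_{js}$ project onto $\hat\phi_{j1},\ldots,\hat\phi_{js}$, and put
$$\hat Q_{js}=I-\hat P_{js},\quad F_j=\hat K_j-K_j,\quad A_{js}=K_j+s^{-a}I,\quad \eta_{js}=\|A_{js}^{-1/2}F_jA_{js}^{-1/2}\|.$$
We drop subscripts when they are clear. In all three theorems $\log d=o(n)$; in Theorem 2 this follows from $\log d\le n\ell_n$.

We use the following consequence of Theorem 9 of Koltchinskii & Lounici (2017). Suppose a centred Gaussian element of a separable Hilbert space has covariance $\Sigma$, with $\|\Sigma\|\le2$ and $\mathrm{tr}\,\Sigma\le N$. Then its sample covariance satisfies
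$$\mathrm{pr}\{\|\hat\Sigma-\Sigma\|>C(u+u^2)\}\le e^{-t},\qquad u=\{(N+t)/n\}^{1/2},\quad t\ge1. \tag{5}$$

Since $\mathrm{tr}(KA^{-1})\le\sum_k\min(1,s^aw_k)\le Cs$, inequality (5) gives $E\eta_{js}^2\le Cs/n$ for $s\le n$. Also, $\eta_{js}$ is nondecreasing in $s$. For a small constant $c_1$, the event
$$\Omega=\{\eta_{js}\le1/(4L)\text{ for all }j\le d,\ s\le c_1n\}$$
therefore has probability at least $1-de^{-c_1n}\to1$.

The following change of norm is standard; see Lemma 4 of Hucker & Wahl (2022). On $\Omega$, for $s\le c_1n$, we have $-A/(4L)\le F\le A/(4L)$. Together with the min–max principle, this gives
$$\frac{s^{-a}}{2L}\le\hat w_s\le2Ls^{-a},\qquad \tfrac12\|h\|_A^2\le\|h\|_{\hat K}^2+s^{-a}\|h\|^2\le2\|h\|_A^2. \tag{6}$$
For $h$ in the range of $\hat P$,
$$\frac{s^{-a}\|h\|^2}{2L}\le\|h\|_{\hat K}^2\le2\|h\|_K^2+\frac{s^{-a}\|h\|^2}{4L}.$$
This proves the first inequality below, and (6) proves the second:
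$$\|\hat Ph\|_A\le C\|\hat Ph\|_K,\qquad \|A^{1/2}\hat Q\|\le Cs^{-a/2}. \tag{7}$$
Writing $\hat Ph=h-\hat Qh$, we obtain, for every $h$,
$$\|\hat Ph\|_A+\|h\|_A\le C(\|h\|_K+\|\hat Qh\|_A). \tag{8}$$

### A·2. *Auxiliary lemmas*

**LEMMA 1.** *For $s\le c_1n$, $E(\|\hat Q_{js}\beta_j\|_{A_{js}}^2;\Omega)\le C\Delta(s)$.*

*Proof.* Let $b_k=\langle\beta,\phi_k\rangle$ and $\mu=4Ls^{-a}$. Write $\beta=\beta'+\beta''$, where $\beta'$ contains the components with $w_k\ge\mu$. The other components have $k>cs$, so $\|\beta''\|^2\le Cs^{1-2b}$. By (7), $\|\hat Q\beta''\|_A^2\le Cs^{1-\nu}$.

For $h$ in the span of finitely many $\phi_k$,
$$\hat Qh=(\hat K\hat Q)\hat QK^{-1}h-\hat QFK^{-1}h.$$
On $\Omega$ we have $\|\hat K\hat Q\|\le\mu/2$, while $\|K^{-r}\beta'\|\le\mu^{-r}\|\beta\|$. Iteration gives
$$\hat Q\beta'=-\sum_{r\ge0}(\hat K\hat Q)^r\hat QFK^{-r-1}\beta'. \tag{9}$$
Applying (7) twice, the $A$-norm of the $r$th term is at most $Cs^{-a}(\mu/2)^r\|A^{-1/2}FK^{-r-1}\beta'\|$. For nonrandom $h$, Gaussian fourth moments give
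$$E\|A^{-1/2}Fh\|^2\le n^{-1}E\big(\|A^{-1/2}X\|^2\langle X,h\rangle^2\big)\le Cs\|h\|_K^2/n. \tag{10}$$
Hence the root mean square of that $A$-norm on $\Omega$ is at most
$$C2^{-r}\kappa_r(s^{1-2a}/n)^{1/2},\qquad \kappa_r^2=\sum_{k:\,w_k\ge\mu}(\mu/w_k)^{2r}\,b_k^2/w_k. \tag{11}$$
Since $2b>a+1$, we have $\kappa_r^2\le\sum_kb_k^2/w_k\le C$. Summing over $r$ completes the proof. ∎

The next lemma shows that these errors add coherently in the example. Fix an integer $M$ with $M^a\ge4L$, and define
$$B=\{k:Ms<k\le2Ms\},\qquad \Gamma h=\big(k^{-a/2}\langle h,\phi_k\rangle\big)_{k\in B}.$$

**LEMMA 2.** *Under $P_J$, suppose that $|J|\ge g/2$, $s\to\infty$ and $gs\le n$. For large $n$, on $\Omega$,*
$$|\Gamma\hat P_{js}h|\le Cs^{-a}\eta_{js}\|A^{-1/2}h\|\le C\eta_{js}\|h\|_A\quad\text{for all }h,\ j. \tag{12}$$
*Moreover, with probability tending to one,*
$$\Big|\sum_{j\in J}\Gamma\hat Q_{js}\beta\Big|^2\ge cg^2\Delta(s). \tag{13}$$

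*Proof.* Let $\Pi$ project onto $\{\phi_k:k\in B\}$. Put $\Psi=\sum_{k\le s}\hat w_k^{-1/2}\hat\phi_k\otimes\hat\phi_k$ and $W=\Pi\hat K\Psi$. Substituting $\hat K=K+F$ gives
$$W=K\Pi W\Psi^2+\Pi F\Psi.$$
By (6) and the choice of $M$, we have $\|K\Pi\|\,\|\Psi^2\|\le1/2$ and $\|A^{1/2}\Psi\|\le C$. Therefore
$$\|W\|\le2\|\Pi A^{1/2}\|\,\eta\,\|A^{1/2}\Psi\|\le Cs^{-a/2}\eta.$$
Now $\Pi\hat Ph=W(\Psi A^{1/2})A^{-1/2}h$ and $|\Gamma h|\le s^{-a/2}\|\Pi h\|$. These give the first inequality in (12). The second follows from $A\ge s^{-a}I$.

For (13), use the decomposition in Lemma 1 and put $h=K^{-1}\beta'$. Since $\Gamma\beta'=0$, equation (9) gives
$$\Gamma\hat Q_j\beta=\Gamma\beta-\Gamma F_jh+\rho_j,$$
where $\rho_j$ consists of $-\Gamma\hat P_j\beta''$, $\Gamma\hat P_jF_jh$, and the image under $\Gamma$ of the terms $r\ge1$ in (9).

By (10), (12) and the Cauchy–Schwarz inequality, the first two parts have expected norm on $\Omega$ at most $C(s/n)^{1/2}\Delta(s)^{1/2}$. By (11), the third has expected norm at most $C\kappa_1\Delta(s)^{1/2}$. Here $s/n\le1/g\to0$, and $\kappa_1\to0$ by dominated convergence. Thus
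$$\Big|\sum_{j\in J}\rho_j\Big|=o_p\{g\Delta(s)^{1/2}\}.$$

Put $t_{ij}=\langle x_{ij},h\rangle$. Since $\Gamma Kh=0$,
$$G=\sum_{j\in J}\Gamma F_jh=n^{-1}\sum_i\sum_{j\in J}t_{ij}\Gamma x_{ij}.$$
The $t_{ij}$ involve only coordinates outside $B$. Given them, the $G_k$, $k\in B$, are therefore independent centred normal variables with variances $k^{-2a}\tau^2/n$, where
$$\tau^2=\frac1{2n}\sum_i\Big\{\Big(\sum_{j\in J}t_{ij}\Big)^2+\sum_{j\in J}t_{ij}^2\Big\}.$$
For large $s$ we have $\|h\|_K\ge1$, so the normal variable $\sum_{j\in J}t_{ij}$ has variance at least $g^2/8$. Hence $\tau^2\ge g^2/32$ with probability tending to one. On this event, the squared norm of $|J|\Gamma\beta-G$ has conditional mean
$$\omega=|J|^2\sum_{k\in B}k^{-\nu}+\frac{\tau^2}n\sum_{k\in B}k^{-2a}\ge cg^2\Delta(s).$$
Its conditional variance is at most $4\omega\max_{k\in B}k^{-2a}\tau^2/n\le C\omega^2/s$. Chebyshev's inequality proves (13). ∎

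**LEMMA 3.** *Fix nonrandom truncations and a family of at most $e^N$ submodels $(D,S)$, each with $\sum_{j\in D}s_j+|S|\le N$, where $N\to\infty$ and $N=o(n)$. With probability tending to one, uniformly over such choices, every $\delta$ supported on one of these submodels satisfies*
$$\mathcal R(\delta)\le2\mathcal R_n(\delta)+\sum_{j\in D}\|\hat Q_{js_j}\delta_j\|_{A_{js_j}}^2.$$

*Proof.* Let $\Sigma$ be the covariance of $(X_D,Z_S)$. Let $\Lambda$ be block diagonal, with block $s_j^{-a}I$ for curve $j$ and the identity for $Z_S$. Put $\Sigma'=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$. The operator $\Sigma'(I+\Sigma')^{-1}$ is bounded above by both $I$ and $\Sigma'$. Computing its trace in the marginal eigenbases gives
$$\mathrm{tr}\{\Sigma(\Sigma+\Lambda)^{-1}\}\le|S|+\sum_{j\in D}\sum_k\min(1,s_j^aw_{jk})\le CN.$$
Apply (5) to $(\Sigma+\Lambda)^{-1/2}(X_D,Z_S)$ with $t=2N$, and take a union bound. With probability at least $1-e^{-N}$, all the stated $\delta$ satisfy
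$$\mathcal R(\delta)-\mathcal R_n(\delta)\le C(N/n)^{1/2}\{\mathcal R(\delta)+\|\delta\|_\Lambda^2\}.$$
On $\Omega$, (8) and (C3) give $\|\delta\|_\Lambda^2\le C\mathcal R(\delta)+C\sum_j\|\hat Q_j\delta_j\|_{A_j}^2$. Since $N/n\to0$, the result follows. ∎

**LEMMA 4.** *Use the truncations (4), with $gm=o(n)$. There are $\beta_j^*$ in the range of $\hat P_{js_j}$, not depending on the $\epsilon_i$ and zero when $\beta_j=0$, such that $\delta^*=(0,\beta_1^*-\beta_1,\ldots,\beta_d^*-\beta_d)$ satisfies $\mathcal R_n(\delta^*)=O_p\{g\Delta(m)\}$.*

*Proof.* Set
$$\beta_j^*=\sum_{k\le gm}\pi_k^{-1}1(s_j\ge k)\langle\beta_j,\hat\phi_{jk}\rangle\hat\phi_{jk}.$$
Given the covariates, these functions are independent, with means $\hat P_{j,gm}\beta_j$. Their fluctuations therefore contribute no cross terms, whatever the correlation between the curves. Averaging over the $U_j$ gives
$$E_U\mathcal R_n(\delta^*)\le g\sum_j\|\hat Q_{j,gm}\beta_j\|_{\hat K_j}^2+\sum_j\sum_{m<k\le gm}(k/m)^a\hat w_{jk}\langle\beta_j,\hat\phi_{jk}\rangle^2.$$
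The inner sum is at most $\sum_{l\ge0:\,2^l<g}2^{a(l+1)}\|\hat Q_{j,2^lm}\beta_j\|_{\hat K_j}^2$. Since $\nu>2a$, we have $\Delta(tm)\le t^{1-2a}\Delta(m)$ for $t\ge1$. By (6) and Lemma 1, the expectation on $\Omega$ is at most
$$Cg^{3-2a}\Delta(m)+Cg\Delta(m)\sum_{l\ge0}2^{(1-a)l}\le Cg\Delta(m),$$
because $a>1$. ∎

### A·3. *Proof of Theorem 1*

Fix the reference level
$$s=\big\lfloor\min\big[\max\{(gn)^{1/\nu},g^{1/(2a)}\},\,n/g\big]\big\rfloor.$$
Then $s\to\infty$ and $gs\le n$. Either $s^\nu\le gn$ or $s^{2a}\le g$, so
$$g^2\Delta(s)\ge gs/n\ge c\min(1,r_n). \tag{14}$$
In this proof $\hat P_j$, $\hat Q_j$, $A$, $\eta_j$ and $\Gamma$ refer to this level. No $O_p$ term depends on the truncations of the fit under consideration.

*Small truncations.* Consider any fit with $s_j\le s$ for all $j\in J$, where $|J|\ge g/2$. For these $j$, $\hat Q_j\hat\delta_j=-\hat Q_j\beta$. By (8) and Lemma 1,
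$$\sum_{j\in J}\|\hat\delta_j\|_A^2\le C\mathcal E(\hat\delta)+O_p\{g\Delta(s)\}. \tag{15}$$
Also $\hat Q_j\beta=\hat P_j\hat\delta_j-\hat\delta_j$ and $\sum_j\eta_j^2=O_p(gs/n)=O_p(1)$. Lemma 2 and the Cauchy–Schwarz inequality give, with probability tending to one,
$$cg^2\Delta(s)\le\Big|\Gamma\sum_{j\in J}\hat\delta_j\Big|^2+O_p(1)\{\mathcal E(\hat\delta)+g\Delta(s)\}. \tag{16}$$
As $g\to\infty$, the term $g\Delta(s)$ is negligible. By (3), $\mathcal R(\hat\delta)\gtrsim_p g^2\Delta(s)$, simultaneously for all these fits.

*Small truncations and estimation error.* Now let $J=\{1,\ldots,g\}$ and $q\ge2Ms$, which holds in (b) with $C_0=2M$. Define
$$\hat\Gamma_jh=2n^{-1}\sum_iz_{iB}\langle x_{ij},h\rangle,\qquad \eta_j'=\|(\hat\Gamma_j-\Gamma)A^{-1/2}\|.$$
By (2), $E\hat\Gamma_j=\Gamma$. Applying (5) to $(Z_B,A^{-1/2}X_j)$ gives
$$E(\eta_j')^2\le Cs/n. \tag{17}$$
The normal equations for the scalar covariates indexed by $B$ are
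$$\tfrac12\sum_j\hat\Gamma_j\hat\delta_j=n^{-1}\sum_iz_{iB}\epsilon_i-n^{-1}\sum_iz_{iB}z_i^{\mathrm T}\hat\delta_0.$$
Since $q\le n$, the right side has squared norm at most $O_p(s/n)+O_p(1)|\hat\delta_0|^2$. With (15) and (17), this yields
$$\Big|\Gamma\sum_j\hat\delta_j\Big|^2\le O_p(1)\{\mathcal E(\hat\delta)+g\Delta(s)+s/n\}.$$
By (14), $s/n\le g\Delta(s)$. Substitution in (16) gives $\mathcal E(\hat\delta)\gtrsim_p g^2\Delta(s)$, again simultaneously.

*Large truncations.* Fix a truncation vector with $s_j\ge s$ on a set $J'$ of at least $g/2$ indices. Condition on covariates for which $\Omega$ holds and the design matrix $\mathbf N$ has full column rank. Scale each score column to have squared norm $n$. Let $\mathbf N_1$ consist of the first $s$ scores of the curves in $J'$, so that it has $k_0=s|J'|$ columns.

The fitted coefficients are normal, with covariance
$$(\mathbf N^{\mathrm T}\mathbf N)^{-1}\ge(\mathbf N_1^{\mathrm T}\mathbf N_1)^{-1}\oplus0$$
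by block inversion. Thus $\hat\delta$ is distributed as a sum of independent terms $\delta'+\delta''$, where $\delta'$ has coefficient vector $\vartheta\sim N\{0,(\mathbf N_1^{\mathrm T}\mathbf N_1)^{-1}\}$ on those columns. Shifting a centred Gaussian law cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence $\mathcal E(\hat\delta)$ stochastically dominates $\mathcal E(\delta')$.

By (6) and (7),
$$\mathcal E(\delta')\ge c\sum_j\|\delta_j'\|_{\hat K_j}^2=c|\vartheta|^2.$$
The matrix $\mathbf N_1^{\mathrm T}\mathbf N_1$ has trace $nk_0$, so at least half of its eigenvalues are at most $2n$. Therefore $|\vartheta|^2$ stochastically dominates $\chi^2_{\lceil k_0/2\rceil}/(2n)$, and
$$\mathrm{pr}\{\mathcal E(\hat\delta)\le cgs/n,\ \Omega\}\le e^{-cgs}. \tag{18}$$

*Conclusion.* For (a) and (b), common truncations up to $s$ are covered by the first two steps. At most $n$ larger ones have full rank. Since $gs\ge cn^{1/\nu}$, a union bound in (18) covers them all. Now use (3) and (14).

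For (c), take $J=\{j:s_j\le s\}$ if this set has at least $g/2$ elements, and use the first step. Otherwise (18) applies with any $J$. ∎

### A·4. *Proof of Theorem 2*

*A general upper bound.* Condition on the truncations, and suppose that the true support $(D_0,S_0)$ meets the budget $N_0=o(n)$. Put $N=N_0+n\ell_n$. There are at most $e^{n\ell_n}$ admissible submodels, each of dimension at most $N$.

Let $\delta^*$ be the error of any element of the true truncated submodel that does not depend on the $\epsilon_i$. Let $f$, $f^*$ and $\hat f$ be the true, approximating and fitted mean vectors in $\mathbb R^n$. With $\epsilon$ now denoting the noise vector,
$$|\hat f-f|^2\le|f^*-f|^2+2\epsilon^{\mathrm T}(\hat f-f^*).$$
Given the covariates, $\hat f-f^*$ lies in one of at most $e^N$ fixed subspaces of dimension at most $N+1$. A chi-squared tail bound shows that the last term is at most $O_p(N^{1/2})|\hat f-f^*|$. Hence $\mathcal R_n(\hat\delta)\le C\mathcal R_n(\delta^*)+O_p(N/n)$.

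Apply Lemma 3, with $2N$, to the unions of the admissible submodels with $(D_0,S_0)$. Since $\hat Q_j\hat\delta_j=-\hat Q_j\beta_j$, Lemma 1 gives
$$\mathcal R(\hat\delta)\le C\mathcal R_n(\delta^*)+O_p\Big\{N_0/n+\ell_n+\sum_{j\in D_0}\Delta(s_j)\Big\}. \tag{19}$$

*Part (a).* Take $\beta_j^*=\hat P_{js}\beta_j$ and the true $\gamma$. Then
$$\mathcal R_n(\delta^*)\le g\sum_j\|\hat Q_j\beta_j\|_{\hat K_j}^2=O_p\{g^2\Delta(s)\}.$$
The stated $s$ has $g^2\Delta(s)\le2gs/n=O(r_n)$, so (19) applies.

*Part (b).* For the true projections, the first inequality in (7), and hence (8) and Lemma 3, follow directly from (C1). The bound in Lemma 1 becomes $Cs^{1-\nu}$. Repeat the argument for (a), using $g^2s^{1-\nu}\le gs/n$.

*Part (c).* Since $EU_j^{-1/a}=a/(a-1)$, the law of large numbers shows that $D_0$ meets the budget with probability tending to one. Use Lemma 4 in (19), together with $s_j\ge m$ and $\Delta(m)\le2m/n$.

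*Part (d).* Take independent curves with covariance $K$, and independent standard normal scalar covariates. In standardized scores, (1) is a regression on independent $N(0,1)$ variables, and $\mathcal R$ is squared Euclidean loss.

Choose $n_1$ disjoint blocks of $n_2$ regressors. In each block, independently and uniformly, choose one position and one sign. Give that coefficient magnitude $\alpha$, where $\alpha^2=\log(2n_2)/(8n)$, and set all others to zero. Given the other blocks, the $2n_2$ possibilities in one block have pairwise Kullback–Leibler divergence at most $2n\alpha^2$. Fano's inequality, or Pinsker's when $n_2=1$, shows that any rule misidentifies the block with probability at least $1/4$.

Round an estimator to the nearest possibility in each block. At least $n_1/8$ blocks are then wrong with probability at least $1/7$, and each wrong block contributes at least $\alpha^2/2$ to the original loss. The loss is thus at least $n_1\alpha^2/16$ with that probability.

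Apply this to three choices:

- the first $\lfloor n^{1/\nu}\rfloor$ scores of $g$ curves, with $n_2=1$;
- the first scores of the $d$ curves, with $n_1=g$ and $n_2=\lfloor d/g\rfloor$;
- the scalar covariates, with $n_1=q$ and $n_2=\lfloor p/q\rfloor$.

Each satisfies (C1)–(C3) for large $n$. The largest of the three bounds is at least $c(r_n^*+\ell_n)$. ∎

### A·5. *Proof of Theorem 3*

Here let $f\in\mathbb R^n$ have entries $\sum_j\langle x_{ij},\beta_j\rangle$. Then
$$\hat\gamma-\gamma=\frac{z^{\mathrm T}(I-H)(f+\epsilon)}{|(I-H)z|^2}. \tag{20}$$

*Part (a).* Take the curves and slopes of the exchangeable example, and generate $Z_l$, $l\in B$, by (2). The single scalar covariate will be $v^{\mathrm T}Z_B$ for a unit vector $v$. By (3), this law belongs to $\mathcal P_n$. Let $\mathbf Z$ have rows $z_{iB}^{\mathrm T}$, and put
$$T=n^{-1}\mathbf Z^{\mathrm T}(I-H)(f+\epsilon),$$
which does not depend on $v$.

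Let $f^\circ$ have entries $\sum_j\langle x_{ij},\hat Q_j\beta\rangle$, so that $(I-H)f=f^\circ-Hf^\circ$. The entries of $Hf^\circ$ are $\sum_j\langle x_{ij},u_j\rangle$ for some $u_j$ in the range of $\hat P_j$. By (7), (C3) and Lemmas 3 and 1, with probability tending to one,
$$\sum_j\|u_j\|_A^2\le C|Hf^\circ|^2/n\le C|f^\circ|^2/n=O_p\{g^2\Delta(s)\}.$$
Using (12) and (17), we obtain
$$2n^{-1}\mathbf Z^{\mathrm T}(I-H)f=\sum_j\hat\Gamma_j(\hat Q_j\beta-u_j)=\sum_j\Gamma\hat Q_j\beta+O_p\{(gs/n)^{1/2}g\Delta(s)^{1/2}\}.$$
The remainder is negligible because $gs=o(n)$. The noise contributes to $T$ a vector of squared norm $O_p(s/n)$, which is $o_p\{g^2\Delta(s)\}$ because $g/s^a\to\infty$. By (13), $|T|^2\ge cg^2s^{1-2a}/n$ with probability tending to one.

If $v$ is uniform on the unit sphere of $\mathbb R^B$ and independent of $T$, then $|B|^{1/2}v^{\mathrm T}T/|T|$ has a density bounded uniformly in $|B|\ge3$. Its absolute value therefore has a bounded moment of order $-1/2$. By Fubini's theorem, the same bound holds for some nonrandom $v=v_n$. For this choice, Markov's inequality gives
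$$|v^{\mathrm T}T|\gtrsim_p gs^{-a}n^{-1/2}.$$
By (5), the denominator in (20) is at most $2n$ with probability tending to one. The numerator is $nv^{\mathrm T}T$, which proves (a).

*Part (b).* With probability tending to one, $\sum_js_j\le2agm/(a-1)=o(n)$. We have $n^{-1}|(I-H)z|^2=\mathcal R_n(\delta)$ for some $\delta$ with $\delta_0=1$ and all $\hat Q_{js_j}\delta_j=0$. Lemma 3 and (C3) show that, with probability tending to one, this is at least $1/(2L)$ and the design has full column rank.

By (20), $|(I-H)z|(\hat\gamma-\gamma)$ is a conditionally standard normal variable plus a term bounded by $|(I-H)f|$. Lemma 4 gives
$$|(I-H)f|^2\le n\mathcal R_n(\delta^*)=O_p\{ng\Delta(m)\}=o_p(1).$$
Both claims follow. ∎

## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6**, 170–176.

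CAI, T. T. & HALL, P. (2006). Prediction in functional linear regression. *Annals of Statistics* **34**, 2159–2179.

FANG, Q., GUO, S. & QIAO, X. (2022). Finite sample theory for high-dimensional functional/scalar time series with applications. *Electronic Journal of Statistics* **16**, 527–591.

GUO, X., LI, Y. & HSING, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear models. arXiv:2310.14419.

HALL, P. & HOROWITZ, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics* **35**, 70–91.

HUCKER, L. & WAHL, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

KOLTCHINSKII, V. & LOUNICI, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23**, 110–133.

KONG, D., XUE, K., YAO, F. & ZHANG, H. H. (2016). Partially functional linear regression in high dimensions. *Biometrika* **103**, 147–159.

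LV, S., HE, X. & WANG, J. (2021). Kernel-based estimation for partially functional linear model: minimax rates and randomized sketches. arXiv:2110.09042.

MCLEISH, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* **17**, 301–315.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé V.

RASKUTTI, G., WAINWRIGHT, M. J. & YU, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research* **13**, 389–427.

RHEE, C.-H. & GLYNN, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* **63**, 1026–1043.

VELIKANOV, M., PANOV, M. & YAROTSKY, D. (2024). Generalization error of spectral algorithms. arXiv:2403.11696.
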